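# The Price of Decidability in Causal Discovery

Claude

*Autonomous unpublished manuscript*

### Error Control in High-Dimensional LiNGAM Models with and without Gaussian Bystanders

**Abstract** A decision procedure for causal orientation may suspend judgement, but its chance of asserting a wrong orientation must be small at every sample size and in every model. Genin and Mayo-Wilson showed that such procedures exist for linear non-Gaussian acyclic models (LiNGAMs). We ask how many observations they need when the number $p$ of variables is large. We construct a procedure that controls error in *every* linear acyclic model with independent noise and no hidden variables, with no assumption on sparsity, coefficients or moments. If the true model is sparse and bounded, with edge coefficients and noise cumulants bounded away from zero, the procedure orients every edge from $O(\log p)$ observations. Exponential tails cost only further logarithms. If $k\ge1$ of the variables in the bounded model are instead Gaussian and causally isolated, the cost becomes $\sqrt{kp}$, up to logarithmic factors. The lower bound assumes that the noise has densities and that at least half of the variables are non-descendants of the cause. Thus one irrelevant Gaussian variable can raise the cost from $\log p$ to about $\sqrt p$. Cauchy noise also forces a power of $p$.

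**Keywords** Causal Discovery · Decidability · Sample Complexity · Linear Models · non-Gaussianity · High Dimensions

## 1 Introduction: What Does Success Cost?

Shimizu et al. [2006] proved that causal structure is identified in a LiNGAM: a linear acyclic model with independent non-Gaussian noise and no hidden variables. Genin and Mayo-Wilson [2020, 2024] proved that the orientation of an edge is moreover *decidable*. There is a method that converges to the right orientation, suspends judgement in the meantime, and at no sample size has a chance greater than $\alpha$ of asserting the wrong one. The linear Gaussian setting offers no such guarantee [Robins et al., 2003]. There, every consistent method can be made to *flip*, asserting first one orientation and then the other with high probability [Kelly and Mayo-Wilson, 2010].

The proof of decidability is topological. It holds the number of variables fixed, supplies no algorithm, and does not say how long judgement must be suspended. With thousands of variables and hundreds of observations, the value of the theorem depends on that last question.

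Existing methods offer either speed or error control. Wang and Drton [2020] recover a sparse LiNGAM even when $p$ exceeds the sample size $n$. But their guarantee presupposes a bound on the in-degree, light tails and a margin of non-Gaussianity, and it gives no protection when these fail. Schultheiss and Bühlmann [2023] control false claims of ancestry, but asymptotically, and by regressing on all $p$ variables. The confidence sets for causal orders of Wang et al. [2023] are asymptotically valid when $p^2\log^{11/2}(n)/n\to0$. Other guarantees concern Gaussian models under further restrictions [Spirtes and Zhang, 2014, Strieder and Drton, 2023, Jahn et al., 2026, Zhao, 2026].

One might expect that speed and error control cannot be combined. In regression, honest confidence sets generally cannot adapt to sparsity [Nickl and van de Geer, 2013, Cai and Guo, 2017]. When $n<p$, every column of the data matrix is typically an exact linear combination of the others. How could such data exclude all the dense models in which an edge points the other way?

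We show that they often can. The reason is that a model with $p$ variables has only $p$ noise terms. A variable whose residual is light-tailed and visibly non-Gaussian must spend its own noise term on producing that residual. If all variables are like that, no noise term is left over to act as a confounder. We give a certificate of this fact that can be checked with logarithmically many observations.

A Gaussian variable is different. It can be counterfeited by a weighted sum of many other variables, and this frees its noise term to act as a hidden cause. So a variable that has nothing to do with an edge can determine how long we must wait to orient it. We find the waiting time up to logarithmic factors. A consistent method that answers much sooner can be made to flip.

**Table 1** Observations needed to orient an edge while controlling error over all LiNGAMs

| True model | Observations | Result |
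|---|---|---|
| Regular and bounded | $O(s\log p)$ | Corollary 1 |
| Regular | $s\,(\log p)^{O(1)}$ at most | Corollary 1 |
| Regular and bounded, plus $k\ge1$ isolated Gaussians | $\sqrt{kp}$, up to logarithms† | Corollary 2 |
| One edge, all noise Cauchy | at least $c\,p^{1/43}$ | Theorem 2 |

Regular models have in-degree at most $s$, bounded coefficient sums, exponential tails and a margin of non-Gaussianity. The upper bounds assume that edge coefficients are bounded away from zero.

† The lower bound assumes noise densities and a cause with at least $p/2$ non-descendants.

The conditions in the table govern only *when* our methods answer. Their error guarantee needs none of them. We know of no earlier method that controls orientation errors over all LiNGAMs and is informative when $n<p$.

Section 2 gives the definitions. Section 3 constructs the fast procedure. Section 4 proves the lower bounds, and Section 5 matches the Gaussian one.

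## 2 The Price of Success: Mathematical Definitions

A **linear acyclic model** $M$ on $p\ge2$ observed variables is a system $X=AX+e$. The noise terms $e_1,\dots,e_p$ are independent, and the graph with an edge $i\to j$ whenever $A_{ji}\ne0$ is acyclic. Let $B=(I-A)^{-1}$, with columns $b_1,\dots,b_p$. Then $B_{ji}$ is the **total effect** of $i$ on $j$. We have $B_{ii}=1$, and for $j\neq i$, $B_{ji}\ne0$ only if $i$ is an ancestor of $j$.

Let $\mathrm{LIN}_p$ be the class of all these models. Let $\mathrm{LNG}_p$ be the class of **LiNGAMs**, in which no noise term is Gaussian or constant. In proofs we number the variables in a causal order. The methods never use this numbering.

Fix two variables $i,j$. A **method** maps $n$ independent observations to $i\to j$, to $j\to i$, or to suspension of judgement. Following Genin and Mayo-Wilson [2024], it is an **$\alpha$-decision procedure** if two things hold in every LiNGAM with an edge between $i$ and $j$:

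1. the chance of the right orientation tends to one;
2. the chance of the wrong orientation is at most $\alpha$ for every $n$.

They also require decision regions to have Lebesgue-null boundaries. Ours are semialgebraic, so they do. Our lower bounds apply to all measurable methods.

The **price** of an edge $i\to j$ in $M\in\mathrm{LIN}_p$ is the least $n$ at which some $\alpha$-decision procedure answers $i\to j$ with probability at least $1-\alpha$ under $M$.

An **interval method** outputs an interval $I_{ji}$, possibly the whole line, for each $i\ne j$. It is **honest** at level $\alpha$ if, for every $M\in\mathrm{LIN}_p$,

$$P_M\big(B_{ji}\in I_{ji}\text{ for all }i\ne j\text{ and all sample sizes}\big)\ge1-\alpha .$$

A **certified chain** from $i$ to $j$ is a sequence $i=i_0,\dots,i_t=j$ with $0\notin I_{i_{a+1}i_a}$ for each $a$. The first lemma lets us concentrate on intervals.

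**Lemma 1** *An honest interval method at level $\alpha$ yields $2\alpha$-decision procedures for all pairs of variables. In every $M\in\mathrm{LIN}_p$, with probability at least $1-2\alpha$, they never misorient an edge, and they orient each edge whenever its ends are joined by a certified chain.*

*Proof* We first build a slow procedure by testing causal orders, as in Wang et al. [2023]. Let

$$\Delta(w,z)=\sup_{x,y}\big|P(w\cdot X\le x,\ z\cdot X\le y)-P(w\cdot X\le x)P(z\cdot X\le y)\big|,$$

and let $\Delta_n$ be its sample version. Intersections of two half-spaces have finite VC dimension. So there are $t_n\to0$ such that, under any distribution, $\sup_{w,z}|\Delta_n-\Delta|\le t_n$ except with probability $\alpha/(2n^2)$.

An order *survives* if some matrix that is unit triangular in that order has $\Delta_n\le t_n$ for each pair of distinct rows. The slow procedure answers $i\to j$ if some order survives and $i$ precedes $j$ in all that do. With probability at least $1-\alpha$, a true order survives at every $n$, as witnessed by $I-A$.

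Now let $M$ be a LiNGAM. Almost surely the deviation bound holds for all large $n$. Suppose an order survives infinitely often. Scale the rows of its witnesses to unit length and pass to a limit $W$, which is triangular in that order. The coordinates of $WX$ are pairwise independent, nonzero combinations of the noise terms.

By the Darmois–Skitovich theorem, independent linear forms in independent variables share no non-Gaussian term. There are $p$ forms and $p$ noise terms, so $W$ arises from $I-A$ by permuting and rescaling rows. Hence $W$ is invertible and has no zero on its diagonal. By acyclicity the permutation is the identity, so the order respects every edge. The slow procedure is therefore consistent.

Finally, use the slow procedure's answer when it has one. Otherwise follow a certified chain, if one exists in exactly one direction. ∎

## 3 Regular LiNGAMs, Or: Decidability Comes Cheap

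Fix an integer $1\le s\le p$, numbers $L\ge1$ and $0<\gamma\le1$, and an even integer $r\ge4$. A model is **regular** if, for every $j$,

1. $j$ has at most $s$ parents, and $\sum_i|A_{ji}|\le L$;
2. $e_j$ has a cumulant of even order between $4$ and $r$ with absolute value at least $\gamma$;
3. $E\exp(|X_j-EX_j|/L)\le3$.

It is **bounded** if $|X_j-EX_j|\le L$ for all $j$. It has **strong edges** if every nonzero $|A_{ji}|$ is at least $\gamma$.

Every non-Gaussian law with an exponential moment satisfies (2) for some $r$ and $\gamma$. Otherwise its symmetrization would be Gaussian, contrary to Cramér's theorem. We assume neither faithfulness nor a bound on the number of children. Throughout, $\Lambda=\log(pn/\alpha)$.

**Theorem 1** *Given $\alpha,s,L,r,\gamma$, there is an honest interval method at level $\alpha$, using $(pn)^{O(s)}$ arithmetic operations, with the following property. If $M$ is regular and $n\ge Cs\Lambda^{4r+1}$, then with probability at least $1-\alpha$ every interval has length at most $C\Lambda^r\sqrt{s\Lambda/n}$.*

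*A second version, equally honest, needs only $n\ge Cs\Lambda$ when $M$ is regular and bounded, and then gives lengths at most $C\sqrt{s\Lambda/n}$. The constant $C$ depends only on $L,r,\gamma$.*

**Corollary 1** *At the same sample sizes, with a larger $C$, there are $\alpha$-decision procedures that orient all edges of any such model with strong edges, with probability at least $1-\alpha$.*

For orienting all edges, the order $\log p$ cannot be improved, even without error control. Take $p/2$ disjoint edges with uniform noise and orient them by fair coins. The two possible laws of each pair overlap in some mass $c>0$. So no method gets all the edges right with probability above $(1-c^n/2)^{p/2}$.

The proof of Theorem 1 needs two lemmas. The first makes cumulants usable in models that may have no moments. The second is the certificate.

### 3.1 Cumulants without moment assumptions

We work with differences of disjoint pairs of observations. In this section and in Section 5, $n$ counts differences, which affects only constants. A difference has the form $Y=B\xi$, where the $\xi_l$ are independent and symmetric.

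Let $\mathcal W$ be a finite set of vectors containing the coordinate vectors $u_1,\dots,u_p$. Put $\|y\|=\max_{w\in\mathcal W}|w\cdot y|$ and $m_l=\|b_l\|$. A **monomial** is a product of at most $r$ factors $w\cdot y$ with $w\in\mathcal W$. For even $q$ between $4$ and $r$, write

$$\kappa_q(u,w,z)=\operatorname{cum}\big(u\cdot Y,\ \underbrace{w\cdot Y,\dots,w\cdot Y}_{q-2},\ z\cdot Y\big),$$

and let $\hat\kappa_q$ be the same cumulant of the empirical distribution. Define the **truncated model**

$$Y^*=B\xi^*,\qquad \xi_l^*=\xi_l\,1\{m_l|\xi_l|\le1\}.$$

It has the same total effects as $Y$.

**Lemma 2** *There are constants $v,C_0\ge1$, depending only on $r$, such that the following holds for every $M\in\mathrm{LIN}_p$ and $0<\beta<1$. Let $C_0\sqrt{\log(|\mathcal W|/\beta)/n}\le\rho\le1$. Outside an event of probability $\beta$, if all $n$ differences have norm at most one, then*

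1. $\operatorname{Var}(w\cdot Y^*)\le v$ *for all $w\in\mathcal W$;*
2. $|Ef(Y^*)-Ef(Y)1\{\|Y\|\le1\}|\le\rho^2$ *for every monomial $f$;*
3. *the sample mean of each monomial, and each $\hat\kappa_q(u,w,z)$ with arguments in $\mathcal W$, is within $\rho$ of its value in the truncated model.*

*Proof* Let $\eta=P(\|Y\|>1)$. If $\eta>\log(1/\beta)/n$, then all differences have norm at most one with probability at most $\beta$. So assume $\eta\le\log(1/\beta)/n$. For large $C_0$ this gives $\eta\le1/12$.

We use Lévy's inequalities [Ledoux and Talagrand, 1991, Proposition 2.3]. For independent symmetric vectors, the chance that some partial sum exceeds $t$ in norm is at most twice the chance that the whole sum does. The same holds for single terms. Hence $P(Y\ne Y^*)\le2\eta$ and $P(\|Y^*\|>1)\le3\eta$.

The terms of $Y^*$ have norm at most one. When its partial sums first exceed $2t$ in norm, they are at most $2t+1$. To go on and exceed $2t+2$, the remaining terms must have a partial sum of norm greater than one. By Lévy's inequality, with those terms listed first, this has probability at most $6\eta$. By independence and induction,

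$$P(\|Y^*\|>2t)\le(6\eta)^t\qquad(t=1,2,\dots).$$

Summing gives $E[\|Y^*\|^r;\|Y^*\|>1]\le c_r\eta$. This proves (1) with $v=1+c_r$, and bounds the difference in (2) by $(c_r+4)\eta\le\rho^2$.

There are at most $(|\mathcal W|+1)^r$ monomials. Apply Hoeffding's inequality to each $f(Y)1\{\|Y\|\le1\}$ and use (2). This proves (3) for monomials, with $\rho$ replaced by any fixed fraction of $\rho$ once $C_0$ is large. Cumulants are fixed polynomials in these bounded moments, so (3) follows. ∎

### 3.2 The certificate

Call $Y=B\xi$ **tame** if the $\xi_l$ are independent and symmetric, $m_l|\xi_l|\le1$ for all $l$, and $\operatorname{Var}(w\cdot Y)\le v$ for all $w\in\mathcal W$. Lemma 2 lets us estimate the cumulants of a tame model.

Write $\sigma_l^2=\operatorname{Var}\xi_l$. By the moment–cumulant formula and Hölder's inequality, $|\kappa_q(\xi_l)|\le a_rE|\xi_l|^q$ for some $a_r\ge1$. Put $D=a_rv$. Independence gives

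$$\kappa_q(u,w,z)=\sum_l t_l(u,w,z),\qquad t_l(u,w,z)=(u\cdot b_l)(w\cdot b_l)^{q-2}(z\cdot b_l)\,\kappa_q(\xi_l).\tag{1}$$

In a tame model, for $\delta\le1$,

$$|w\cdot b_l|\le\delta m_l\quad\text{implies}\quad|w\cdot b_l|^{q-2}|\kappa_q(\xi_l)|\le a_r\delta^2\sigma_l^2.\tag{2}$$

Also, by Cauchy–Schwarz,

$$\sum_l|u\cdot b_l|\,|z\cdot b_l|\,\sigma_l^2\le v\qquad(u,z\in\mathcal W).\tag{3}$$

In the next lemma, $\mathcal L_j$ is a list of candidates $w$ for the linear form that isolates the noise of variable $j$. Each candidate comes with a cumulant order $q$.

**Lemma 3** *Let $Y$ be tame, $0<\lambda\le1$ and $\varepsilon\le\lambda^2/(16D)$. Suppose there are nonempty lists $\mathcal L_1,\dots,\mathcal L_p$ of pairs $(w,q)$, with $w\in\mathcal W$, such that*

- *(a) $|\kappa_q(u_j,w,w)|\ge\lambda$ for every $(w,q)\in\mathcal L_j$;*
- *(b) whenever $h\ne j$ and $z$ occurs in $\mathcal L_h$, some $(w,q)\in\mathcal L_j$ has $|\kappa_q(u_j,w,z)|\le\varepsilon$.*

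*Then, with $\delta=4\varepsilon/\lambda$,*

1. $|z\cdot b_l|\le\delta m_l$ *whenever $z$ occurs in $\mathcal L_h$ and $l\ne h$;*
2. *for each $(w,q)\in\mathcal L_i$ there is a number $\theta$ with $|\kappa_q(u_j,w,w)-B_{ji}\theta|\le\varepsilon$ for all $j$, including $j=i$.*

*Proof* The hypothesis gives $\delta\le1$, $D\delta^2\le\varepsilon$ and $\varepsilon\le\lambda/2$. We prove the first claim by induction on $l$ along the causal order. Suppose it holds for all $l<j$. Let $z$ occur in $\mathcal L_h$ with $h\ne j$, and take $(w,q)\in\mathcal L_j$ as in (b).

Put $u=u_j$ in equation (1). The terms with $l>j$ vanish, since $B_{jl}=0$. By the induction hypothesis, (2) and (3), the terms with $l<j$ total at most $D\delta^2\le\varepsilon$ in absolute value, whichever vector of $\mathcal W$ fills the last slot. Therefore

$$|t_j(u_j,w,w)|\ge\lambda/2,\qquad|t_j(u_j,w,z)|\le2\varepsilon.$$

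The second quantity divided by the first is $|z\cdot b_j|/|w\cdot b_j|$. So $|z\cdot b_j|\le\delta m_j$, which completes the induction.

For the second claim put $\theta=(w\cdot b_i)^{q-1}\kappa_q(\xi_i)$. The term $l=i$ of $\kappa_q(u_j,w,w)$ is $B_{ji}\theta$. By the first claim, (2) and (3), the other terms total at most $\varepsilon$. ∎

The induction runs along the true causal order, which the method need not know. Errors do not accumulate over its $p$ steps, because each step inherits only the square of the earlier error. A similar contraction drives kurtosis-based ICA and tensor deflation [Hyvärinen and Oja, 1997, Anandkumar et al., 2014].

*Proof (Theorem 1)* Let $\beta=\alpha/(4n^2)$. Let $\mathcal W$ consist of the vectors of $\ell_1$-norm at most $L+1$ with at most $s+1$ nonzero entries, all multiples of $1/(sn)$. Then $\log(|\mathcal W|/\beta)\le Cs\Lambda$. Let $\rho=C_1\sqrt{\log(|\mathcal W|/\beta)/n}$, with $C_1\ge C_0$ large in terms of $r$.

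Put $K=L(L+1)\log(9pn/\beta)$, or $K=2L(L+1)$ in the version for bounded models. Divide the data by $K$, which leaves $B$ unchanged, and put $\lambda=\gamma/K^r$. The method has three steps. To *give up* is to output the whole line for every effect.

1. Give up unless $\rho\le\lambda^2/(128D)$ and all differences have norm at most one.
2. Let $\mathcal L_j$ contain all $(w,q)$ with $|\hat\kappa_q(u_j,w,w)|\ge\lambda$. Repeatedly delete a pair $(z,q')$ from a list $\mathcal L_h$ if, for some $j\ne h$, no $(w,q)\in\mathcal L_j$ has $|\hat\kappa_q(u_j,w,z)|\le\rho$. Give up if a list is or becomes empty.
3. For each $i$ take the first remaining $(w,q)\in\mathcal L_i$, and output
$$I_{ji}=\big\{x/y:\ |x-\hat\kappa_q(u_j,w,w)|\le3\rho,\ \ |y-\hat\kappa_q(u_i,w,w)|\le3\rho\big\}.$$

Step 2 is the arc-consistency algorithm of Mackworth [1977]. The running time is polynomial in $n$ and $|\mathcal W|$.

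*Honesty.* Let $M\in\mathrm{LIN}_p$. Suppose that the method does not give up and that the exceptional event of Lemma 2 does not occur. Then the truncated model satisfies Lemma 3, with $\lambda/2$ for $\lambda$ and $\varepsilon=2\rho$. Taking $x=B_{ji}\theta$ and $y=\theta$ shows that $B_{ji}\in I_{ji}$. The values of $\beta$ sum over $n$ to less than $\alpha$, so the method is honest.

Moreover, every admissible $y$ has $|y|\ge\lambda/2$. So every point of $I_{ji}$ lies within

$$12\rho\,(1+|B_{ji}|)/\lambda\tag{4}$$

of $B_{ji}$.

*Speed.* Let $M$ be regular, and bounded in the second version. The assumed sample size gives $\rho\le\lambda^2/(128D)$. The choice of $K$ gives $P(\|Y\|>1)\le\beta/n$. So step 1 is passed except with probability $\beta$.

The choice of $K$ also bounds the $L^{2r}$-norm of every $w\cdot Y$ in terms of $r$. By Cauchy–Schwarz, the event $\|Y\|>1$ contributes $O(n^{-1/2})$ to the mean of any monomial. Hoeffding's inequality now shows, for large $C_1$, that except with probability $\beta$ all sample moments and cumulants are within $\rho/2$ of those of $Y$ itself.

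Let $w_j^0$ be row $j$ of $I-A$, so that $w_j^0\cdot Y=\xi_j$. Let $q_j$ be the order supplied by regularity. Then

$$|\kappa_{q_j}(u_j,w_j^0,w_j^0)|\ge2\lambda,\qquad\kappa_{q_j}(u_j,w_j^0,w_h^0)=0\quad(h\ne j).$$

Rounding $w_j^0$ towards zero gives $w_j\in\mathcal W$ within $\ell_1$-distance $1/n$. This moves the cumulants by $O(1/n)$, hence by at most $\rho/2$. So the pairs $(w_j,q_j)$ all enter their lists and protect one another from deletion. The method does not give up.

Finally, for the centered noise, $\gamma\le a_rE|e_i|^{q_i}\le C\operatorname{sd}(e_i)$ by Cauchy–Schwarz. Hence $|B_{ji}|\le\operatorname{sd}(X_j)/\operatorname{sd}(e_i)\le C$, and (4) gives the stated lengths. ∎

*Proof (Corollary 1)* Use Theorem 1 at level $\alpha/3$, with intervals shorter than $\gamma/(2L)$. By Lemma 1 it suffices to join the ends of each edge $i\to j$ by a chain of total effects of size at least $\gamma/(2L)$.

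Fix $j$ and use downward induction on its parent $i$. We have $B_{ji}=A_{ji}+\sum_{h>i}A_{jh}B_{hi}$. So either $|B_{ji}|\ge\gamma/2$, or $|B_{hi}|\ge\gamma/(2L)$ for a later parent $h$. In the second case, $h$ is already joined to $j$. ∎

## 4 Gaussian Bystanders and Heavy Tails, Or: Flipping Returns

A **Gaussian bystander** is a standard Gaussian variable with no parents and no children. The *non-descendants* of $i$ are the variables other than $i$ and its descendants.

**Theorem 2** *Let $M\in\mathrm{LIN}_p$ have an edge $i\to j$ and noise terms with densities. In each of the two cases below, every method satisfies, at every sample size $n$,*

$$\sup_{M'}P_{M'}(\text{answer } i\to j)\ \ge\ P_M(\text{answer } i\to j)-d,\tag{5}$$

*where $M'$ ranges over the models in $\mathrm{LNG}_p$ with the edge $j\to i$.*

1. *$M$ consists of a bounded regular model and $k\ge1$ Gaussian bystanders, $i$ has at least $p/2$ non-descendants, and $d=Cn/\sqrt{kp}$. Here $C$ depends only on $L,r,\gamma$.*
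2. *$M$ has no other edge, all its noise terms are standard Cauchy, and $d=Cn/p^{1/43}$. Here $C$ is absolute.*

For an $\alpha$-decision procedure, the left side of (5) is at most $\alpha$. So for $\alpha<1/2$ the price is at least of order $\sqrt{kp}$ in the first case and $p^{1/43}$ in the second.

Now take any pointwise consistent method that answers $i\to j$ with high probability under $M$ while $d$ is still small. By (5), it gives that answer with high probability in some LiNGAM with $j\to i$. By consistency, it later gives the opposite answer there. In other words, it flips.

Exact Gaussianity is inessential. Replacing each bystander by a non-Gaussian variable within total variation $t$ of it changes all probabilities by at most $nkt$.

Both cases rest on the next lemma. It stores one variable in the low-order digits of another, a device that Shah and Peters [2020] use against conditional independence tests. Here the storing and the retrieval must both be linear.

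**Lemma 4** *Let $M$ have an edge $i\to j$ and noise terms with densities, and let $V$ be the vector of non-descendants of $i$. Consider a random linear acyclic model for $V$ whose last variable has constant noise and whose other noise terms have densities. Let $Q$ be the law obtained by drawing one such model and then $n$ observations from it. If $Q$ has a density and is within total variation $d$ of the law of $n$ observations of $V$ under $M$, then (5) holds.*

*Proof* Attach $i$ and its descendants to the random model by their equations in $M$. The resulting data have a density and are within total variation $d$ of data from $M$.

Let $V_g=\ell(V_{-g})$ be the last variable of the random model, where $\ell$ is affine. For $\tau>0$ and a new independent uniform variable $e_0$, replace $V_g$ and $X_i$ by

$$V_g'=V_g+\tau e_i,\qquad X_i'=X_i+\tau X_j+\tau e_0,$$

and leave all other values unchanged.

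The result is again a linear acyclic model. Indeed, $V_g$ and $e_i=(V_g'-\ell(V_{-g}))/\tau$ are affine functions of $(V_{-g},V_g')$, and hence so is the old $X_i$. Substitute these functions wherever $V_g$ or $X_i$ appeared in an equation, absorb constants into the noise, and put $X_i'$ last. The noise term of $V_g'$ is $\tau e_i$ and that of $X_i'$ is $\tau e_0$, up to constants. The new model has the edge $j\to i$.

Since $e_i$ is a fixed linear function of the old variables, the new data arise from the old by a linear map that tends to the identity as $\tau\to0$, followed by a vanishing independent shift. Both operations are continuous in $L^1$ on densities. So, averaged over the random model, the chance of the answer $i\to j$ is at least $P_M(\text{answer }i\to j)-d-o(1)$. Some realization does at least as well as the average. Any Gaussian noise terms in it can be made non-Gaussian by an arbitrarily small change in total variation. ∎

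*Proof (Theorem 2, case 1)* We may assume $p\ge4$. Replacing $k$ by $\min(k,\lfloor p/4\rfloor)$ changes only $C$. Split $V$ into $k$ bystanders and $m\ge p/4\ge k$ other variables.

Let $\tilde e\in\mathbb R^m$ be the standardized noise terms of these other variables. They are affine functions of those variables. They are uniformly sub-Gaussian, since each noise term is either Gaussian, or bounded with variance bounded below. We may assume $n\le cm$ for a small $c>0$, as otherwise $d\ge1$ for large $C$.

Draw $u$ uniformly from the unit sphere of $\mathbb R^k$, and draw $\omega\sim N(0,I_m/m)$. Replace the bystanders by

$$G=(I-uu^\top)G^0+(\omega\cdot\tilde e)\,u,\qquad G^0\sim N(0,I_k).$$

Almost surely $u_k\ne0$. Given the other variables, the first $k-1$ coordinates of $G$ are then nondegenerate Gaussian with affine mean, so successive regressions give them acyclic linear equations. The last coordinate is determined without noise by $u\cdot G=\omega\cdot\tilde e$. This is a random model of the kind required by Lemma 4.

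We bound the distance by the second-moment method [cf. Ingster et al., 2010]. Let $\mathbf E$ be the $n\times m$ matrix of observed values of $\tilde e$, and put $\Delta=\mathbf E\mathbf E^\top/m-I$. Given $\mathbf E$ and $u$, the $n\times k$ data matrix of $G$ is centered Gaussian with covariance $I+\Delta\otimes uu^\top$. This is almost surely nonsingular, so $Q$ has a density. Under $M$ the covariance is $I$.

Suppose $\|\Delta\|_{\rm op}\le1/2$. Let $u'$ be an independent copy of $u$ and put $t=u\cdot u'$. Gaussian integration shows that the conditional chi-square divergence, given $\mathbf E$, satisfies

$$1+\chi^2=E_t\det(I-t^2\Delta^2)^{-1/2}\le E_t\exp\big(t^2\|\Delta\|_F^2\big).$$

The even moments of $t$ are at most those of $N(0,1/k)$. So if $\|\Delta\|_F^2\le k/4$, then

$$\chi^2\le(1-2\|\Delta\|_F^2/k)^{-1/2}-1\le2\|\Delta\|_F^2/k.$$

The conditional total variation is therefore at most $2\|\Delta\|_F/\sqrt k$. This bound is trivially true when $\|\Delta\|_F^2>k/4$.

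Bounded fourth moments give $E\|\Delta\|_F^2\le Cn^2/m$. The covariance bound for independent isotropic sub-Gaussian vectors gives $P(\|\Delta\|_{\rm op}>1/2)\le2e^{-cm}$ when $n\le cm$ [Vershynin, 2018, Theorem 4.6.1]. The total distance is at most $Cn/\sqrt{km}+2e^{-cm}\le C'n/\sqrt{kp}$. ∎

In the Cauchy case the counterfeit is an average of randomly chosen variables. The argument that the choice cannot be detected is a form of soft covering [Wyner, 1975].

*Proof (Theorem 2, case 2)* Let $T$ be the largest integer with $T^{43}+T+1\le p-2$. We may assume $1\le n\le T$. From the $p-2$ isolated variables set aside $V_1,\dots,V_n$, then $h=T^{10}$ groups of $J=T^{33}$ variables each, and one last variable. Draw $\omega\sim N(0,I_n)$ and a uniform index $S_t$ from each group. Replace the last variable by

$$T^{-3}\sum_{l\le n}\omega_lV_l+\frac1h\sum_{t\le h}V_{S_t}.$$

Let $\mathbf Z$ be the $n\times n$ data matrix of $V_1,\dots,V_n$. Given the other data columns, the first sum contributes the nondegenerate Gaussian vector $T^{-3}\mathbf Z\omega$. So $Q$ has a density.

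Given the other rows of $\mathbf Z$, the signed distance of one row from their span is Cauchy with scale at least one. The least singular value is at least $n^{-1/2}$ times the smallest such distance. So it is at least $T^{-2}$, except with probability $n^{3/2}T^{-2}\le n/T$. In that case the Gaussian vector has an independent summand $N(0,T^{-10}I)$.

Now replace the data columns $V_{S_t}$ in the sum, one at a time, by fresh standard Cauchy vectors. Adding a conditionally independent vector cannot increase total variation. So, after rescaling by $T^5$, each replacement costs at most

$$\frac12\int E\,\Big|\frac1J\sum_{l\le J}\varphi_n(y-aW_l)-E\varphi_n(y-aW_1)\Big|\,dy.$$

Here $a=T^{-5}$, $\varphi_n$ is the standard Gaussian density on $\mathbb R^n$, and the $W_l$ are independent vectors with independent standard Cauchy coordinates.

Independent centered variables satisfy $E|\sum U_l|^{3/2}\le2\sum E|U_l|^{3/2}$ [von Bahr and Esseen, 1965]. Hence the cost is at most $2J^{-1/3}H^n$, where, for a scalar Cauchy variable $W$,

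$$H=\int\big(E\varphi_1(y-aW)^{3/2}\big)^{2/3}dy.$$

Put $b=a^{1/3}$, split the expectation at $|aW|=b$, and use subadditivity of $x^{2/3}$. The inner part contributes at most $\int\sup_{|x|\le b}\varphi_1(y-x)\,dy\le1+b$. On $|x|>b$ the density of $aW$ is at most $b/(1+x^2)$, so the outer part contributes at most $Cb^{2/3}\int(1+y^2)^{-2/3}dy$.

Thus $H\le1+Ca^{2/9}\le1+C/T$, and $H^n$ is bounded. All $h$ replacements together cost at most $ChJ^{-1/3}=C/T$.

An average of independent standard Cauchy vectors is standard Cauchy. It remains to remove the shift $x=T^{-3}\mathbf Z\omega$. This costs at most $\sum_lE\min(1,|x_l|)\le\sum_lE|x_l|^{1/2}$. Given $\omega$, each $x_l$ is Cauchy with scale $T^{-3}\|\omega\|_1$, so the cost is at most $C(n/T)^{3/2}$. The total is at most $Cn/T$, and Lemma 4 applies. ∎

*Remark.* A variable that really is hidden does the same damage at every sample size. Let $U_1,U_2,U_3$ be independent and uniform. The faithful models

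$$H=U_2,\qquad X_2=H+U_1,\qquad X_1=X_2-(1-\tau)H+\tau U_3,$$

with $H$ hidden, converge as $\tau\to0$ to the model $X_1=U_1$, $X_2=X_1+U_2$. All noise is bounded, so there are no Gaussian components. Theorem 15 of Genin and Mayo-Wilson [2024], on decidability with hidden variables, therefore needs an additional hypothesis. We make no use of it.

## 5 Paying the Price

We now show that the lower bound for Gaussian bystanders is sharp up to logarithms.

**Theorem 3** *Given $\alpha,s,L,r,\gamma$, there is an honest interval method at level $\alpha$, using $(pn)^{O(s)}$ arithmetic operations, with the following property. Suppose $M$ consists of a bounded regular model and $k\ge0$ Gaussian bystanders, and*

$$n\ge C\Lambda^C\big(1+\sqrt{kp}\big).$$

*Then, with probability at least $1-\alpha$, $I_{ji}$ has length at most $C\Lambda^C/\sqrt n$ whenever $i$ is not a bystander. Here $C$ depends only on $s,L,r,\gamma$. The method is told neither $k$ nor which variables are bystanders.*

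Combining Theorem 2 with Theorem 3 and the proof of Corollary 1 gives the price.

**Corollary 2** *Let $\alpha<1/2$. Let $M$ consist of $k\ge1$ Gaussian bystanders and a bounded regular model with strong edges and noise densities. If $i$ has at least $p/2$ non-descendants, the price of each edge $i\to j$ lies between $c\sqrt{kp}$ and $C\sqrt{kp}\,(\log p)^C$. The positive constants depend only on $\alpha,s,L,r,\gamma$.*

To prove Theorem 3 we must certify that each apparently Gaussian variable owes most of its variance to its own noise. That noise is then nearly Gaussian, and it drops out of the higher cumulants. The first lemma extends the certificate in this way.

**Lemma 5** *Let $Y$ be tame and $0<\lambda\le1$. Partition the variables into $N$ and $G$. For $j\in N$ fix $(w_j,q_j)$ with $w_j\in\mathcal W$, and put $R_j=w_j\cdot Y$. Let $\mathcal Z_j$ consist of the $w_h$ with $h\in N\setminus\{j\}$ and the $u_g$ with $g\in G$. Suppose that, with $j$ ranging over $N$ and $g,g'$ over $G$,*

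- *(a) $|\kappa_{q_j}(u_j,w_j,w_j)|\ge\lambda$ and $\operatorname{Var}Y_g\ge\lambda$;*
- *(b) $|\kappa_{q_j}(u_j,w_j,z)|\le\varepsilon$ for $z\in\mathcal Z_j$, and $|\kappa_q(Y_g)|\le\varepsilon$ for even $4\le q\le r$;*
- *(c) $\sum_{g\ne g'}\operatorname{Cov}(Y_g,Y_{g'})^2+\sum_{g,j}\kappa_{q_j}(u_j,w_j,u_g)^2\le\zeta^2$;*
- *(d) the covariance matrix of the $R_j$ has operator norm at most $\nu$.*

*Put $\varepsilon'=3\varepsilon(2/\lambda)^{r/2}$. There is $C_2$, depending only on $r$, such that if*

$$\varepsilon+\zeta+p\varepsilon^4+\nu\varepsilon^2\le(\lambda/C_2)^{C_2},\tag{6}$$

*then $v\varepsilon'\le\lambda/8$, and for each $i\in N$ there is $\theta_i$ with $|\kappa_{q_i}(u_j,w_i,w_i)-B_{ji}\theta_i|\le v\varepsilon'$ for all variables $j$.*

*Proof* Put $\delta=4v\varepsilon'/\lambda$ and $\theta_l=(w_l\cdot b_l)^{q_l-1}\kappa_{q_l}(\xi_l)$. For large $C_2$, condition (6) gives $v\varepsilon'\le\lambda/8$, $\delta\le1$ and $D\delta^2\le\varepsilon$. We prove the following by induction along the causal order:

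- if $l\in N$, then $|\theta_l|\ge\lambda/2$, and $|z\cdot b_l|\le\delta m_l$ for all $z\in\mathcal Z_l$;
- if $l\in G$, then $|\kappa_q(\xi_l)|\le\varepsilon'\sigma_l^q$ for even $4\le q\le r$.

If this holds at $l$, then for every $j\in N\setminus\{l\}$,

$$|w_j\cdot b_l|^{q_j-2}|\kappa_{q_j}(\xi_l)|\le\varepsilon'\sigma_l^2.\tag{7}$$

For $l\in N$ this follows from (2). For $l\in G$ it follows from $|w_j\cdot b_l|\sigma_l\le1$. Once the induction is complete, (1), (3) and (7) give the conclusion.

*The step at $j\in N$.* By (3) and (7), the terms with $l<j$ contribute at most $v\varepsilon'$ to $\kappa_{q_j}(u_j,w_j,z)$. So $|\theta_j|\ge\lambda/2$, and $|t_j(u_j,w_j,z)|\le2v\varepsilon'$ for $z\in\mathcal Z_j$. Take the ratio, as in Lemma 3.

*The step at $g\in G$.* Let $G'=\{g'\in G:g'\le g\}$, and let $x$ be a unit vector supported on $G'$. Put $y_l=(x\cdot b_l)\sigma_l$, which vanishes for $l>g$. Then $|y|^2=\operatorname{Var}(x\cdot Y)\le v+\zeta\le2v$. For $j\in N$ with $j<g$,

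$$\kappa_{q_j}(u_j,w_j,x)=\theta_j\frac{x\cdot b_j}{w_j\cdot b_j}+\sum_{l<j}\Xi_{jl}\,y_l,\qquad\Xi_{jl}=\frac{B_{jl}(w_j\cdot b_l)^{q_j-2}\kappa_{q_j}(\xi_l)}{\sigma_l}.$$

We set $\Xi_{jl}=0$ if $\sigma_l=0$ or $l\ge j$. The first term on the right has absolute value at least $\lambda|y_j|/2$. By (c), the left sides form a vector of length at most $\zeta$.

We bound the two kinds of columns of $\Xi$ separately.

- For $l\in N$, (2) gives $|\Xi_{jl}|\le a_r\delta^2|B_{jl}|\sigma_l$. These columns have Frobenius norm at most $D\sqrt p\,\delta^2$.
- For $l\in G$, we have $|\Xi_{jl}|\le\varepsilon'(w_j\cdot b_l)^2\sigma_l^2$. These entries have absolute row sums at most $\varepsilon'v$ and, by (d), absolute column sums at most $\varepsilon'\nu$. Their operator norm is therefore at most $\varepsilon'\sqrt{v\nu}$.

Writing $y_N$ for the coordinates of $y$ in $N$, we obtain

$$\frac\lambda2|y_N|\le\zeta+\sqrt{2v}\,\big(D\sqrt p\,\delta^2+\varepsilon'\sqrt{v\nu}\big).$$

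For large $C_2$, (6) now gives $|y_N|^2\le\lambda/8$ and $\zeta\le\lambda/8$.

For $g'\in G'$, let $\tilde Y_{g'}$ be the part of $Y_{g'}$ contributed by noise terms in $G$. Since $x$ was arbitrary, (a) and (c) imply

$$\operatorname{Cov}(\tilde Y)\succeq\operatorname{diag}(\operatorname{Var}Y_{g'})-\tfrac\lambda4I\succeq\tfrac34\operatorname{diag}(\operatorname{Var}Y_{g'}).$$

The restriction of $B$ to $G'$ is unit triangular. So $\xi_g$ is a combination of the $\tilde Y_{g'}$ in which $\tilde Y_g$ has coefficient one. It follows that $\sigma_g^2\ge\frac34\operatorname{Var}Y_g\ge\lambda/2$, and hence $\sum_{l<g}B_{gl}^2\sigma_l^2\le\sigma_g^2/3$.

Finally, expand $\kappa_q(Y_g)$ by (1). The earlier terms from $N$ total at most $D\delta^2\le\varepsilon$. The earlier terms from $G$ total at most $\varepsilon'(\sigma_g^2/3)^{q/2}$. Therefore

$$|\kappa_q(\xi_g)|\le2\varepsilon+\varepsilon'\sigma_g^q/9\le\varepsilon'\sigma_g^q.\qquad∎$$

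The sum in (c) has about $kp$ terms, and we can afford only about $\sqrt{kp}$ observations. Quadratic U-statistics are the standard tool for such sums [Robins and van der Vaart, 2006]. We use them twice, because the variance must itself be bounded from the data.

**Lemma 6** *Let $Z$ take values in $[-1,1]^d$, and put $\mu=EZ$ and $S=EZZ^\top$. Suppose $n'=\lfloor n/\lceil8\log(1/\beta)\rceil\rfloor\ge2$. From $n$ independent copies of $Z$ one can compute numbers $\bar S,\bar\mu\ge0$ such that, with probability at least $1-2\beta$ and for an absolute constant $C$,*

$$\|S\|_F\le\bar S\le C\big(\|S\|_F+d/n'\big),\qquad|\mu|^2\le\bar\mu^2\le C\big(|\mu|^2+\bar S/n'\big).$$

*Proof* In a block of $n'$ copies, average $Z_a\cdot Z_b$ over $a\ne b$. This average has mean $|\mu|^2$ and variance at most $4x|\mu|^2+4x^2$, where $x=\|S\|_F/n'$. By Chebyshev's inequality it is within $|\mu|^2/2+12x$ of its mean with probability at least $3/4$. The median $U$ over $\lceil8\log(1/\beta)\rceil$ disjoint blocks is that close with probability at least $1-\beta$.

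Apply the same construction to $Z\otimes Z$, whose mean is $S$. With $Z'$ an independent copy of $Z$, its second-moment matrix has Frobenius norm $(E(Z\cdot Z')^4)^{1/2}\le d\|S\|_F$. With probability at least $1-\beta$, the resulting median $U'$ satisfies

$$\big|U'-\|S\|_F^2\big|\le\tfrac12\|S\|_F^2+12d\|S\|_F/n'\le\tfrac34\|S\|_F^2+144(d/n')^2.$$

Take $\bar S^2=4|U'|+576(d/n')^2$ and $\bar\mu^2=2|U|+24\bar S/n'$. ∎

*Proof (Theorem 3)* Use $\beta,\mathcal W,\rho,K,\lambda$ from the first version of Theorem 1. Take two independent batches of $n$ differences each, which again affects only constants.

*The first batch.* Perform step 1 of the earlier method. Let $G$ be the set of variables whose initial lists are empty, and let $N$ be the rest. If $G$ is empty, continue as in Theorem 1.

Otherwise run step 2 on $N$, using only vectors supported on $N$, and take a remaining $(w_j,q_j)$ for each $j\in N$. Give up unless the sample mean of $Y_g^2$ is at least $\lambda$ for each $g\in G$. Let $\varepsilon$ be $\rho$ plus the largest absolute sample value among

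- the cumulants in condition (b) of Lemma 5;
- the means of $Y_gf$, where $g\in G$ and $f$ is a monomial of degree less than $r$ in $(Y_j,R_j)$ for some $j\in N$.

The moment–cumulant formula gives a polynomial $\psi_j$ in $(Y_j,R_j)$ such that

$$\operatorname{cum}(Y_j,\underbrace{R_j,\dots,R_j}_{q_j-2},H)=E[H\psi_j]$$

for every variable $H$ for which the moments exist. Its coefficients are fixed polynomials in the moments of $(Y_j,R_j)$. Let $\hat\psi_j$ use the sample moments instead.

*The second batch.* Let $Z$ have the coordinates

$$R_j,\qquad Y_gY_{g'}\ \ (g\ne g'),\qquad Y_g\hat\psi_j,$$

each multiplied by $1\{\|Y\|\le1\}$. Its dimension is $d\le2|G|p$, and its coordinates are bounded in terms of $r$. Apply Lemma 6 after a fixed rescaling, and put

$$\zeta=\bar\mu+C_3\sqrt d\,\varepsilon^2,\qquad\nu=\bar S+p\varepsilon^2,$$

with $C_3$ large in terms of $r$. Use Lemma 5 with $\lambda/2$ in place of $\lambda$, and give up unless (6) holds. For $i\in N$, output the intervals of step 3 with $v\varepsilon'+\rho$ in place of $3\rho$. For $i\in G$, output the whole line.

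*Honesty.* Let $M\in\mathrm{LIN}_p$, and exclude the exceptional events of Lemmas 2 and 6. They have total probability at most $3\beta$. If the method does not give up, conditions (a) and (b) hold for the truncated model, by part 3 of Lemma 2.

In that model the coefficients of $\psi_j-\hat\psi_j$ are $O(\rho)$, and each $|E[Y_gf]|$ is at most $\varepsilon$. Together with part 2 of Lemma 2, this shows that each quantity squared in (c) is within $O(\varepsilon^2)$ of the corresponding coordinate of $EZ$. So (c) holds. Likewise each $\operatorname{Cov}(R_j,R_h)$ is within $\rho^2$ of the corresponding entry of $S$, so (d) holds.

Lemma 5 now gives coverage, exactly as before. Summing $3\beta$ over the sample sizes gives less than $\alpha$.

*Speed.* Let $M$ be as in the theorem. Write $x\lesssim y$ for $x\le C\Lambda^Cy$. As in Theorem 1, except with probability $2\beta$, step 1 is passed and all sample moments and cumulants are within $\rho/2$ of those of $Y$.

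For a bystander $g$, every $\kappa_q(u_g,w,w)$ is zero. Hence $G$ is exactly the set of bystanders, and the lists on $N$ remain nonempty. The case $k=0$ is Theorem 1, so let $k\ge1$. The variance check is passed, because $EY_g^2=2/K^2\ge2\lambda$.

We first show that $w_j$ is close to a multiple of row $w_j^0$ of $I-A$. The entries of $B$ are bounded, so Lemma 3, applied on $N$, gives $|w_j\cdot b_l|\lesssim n^{-1/2}$ for $l\ne j$. Put $c_j=w_j\cdot b_j$. The vector $w_j-c_jw_j^0$ has at most $2s+2$ nonzero entries, and its inner product with every $b_l$ is $\lesssim n^{-1/2}$ in absolute value. The restriction of $B$ to its support is unit triangular with bounded entries. Inverting that matrix gives

$$\|w_j-c_jw_j^0\|_1\lesssim n^{-1/2}.$$

Consequently $\varepsilon\lesssim n^{-1/2}$. Since the variables in $N$ are bounded, we also have, uniformly,

$$|R_j-c_j\xi_j|\lesssim n^{-1/2},\qquad|\hat\psi_j-\psi_j^0|\lesssim n^{-1/2},$$

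where $\psi_j^0$ is the polynomial for the pair $(Y_j,c_j\xi_j)$ with its exact moments.

The $\psi_j^0$ are orthogonal. To see this, let $H$ be a bounded function of $\xi_1,\dots,\xi_{j-1}$. Expand $\operatorname{cum}(Y_j,c_j\xi_j,\dots,c_j\xi_j,H)$ using $Y_j=\xi_j+(Y_j-\xi_j)$. In each of the two terms, the arguments fall into two nonempty independent groups. So $E[H\psi_j^0]=0$, and we may take $H=\psi_h^0$ for any $h<j$ in $N$.

Gram matrices of random variables satisfy $\operatorname{Gram}(a+b)\preceq2\operatorname{Gram}(a)+2\operatorname{Gram}(b)$. So the Gram matrices of the $R_j$ and of the $\hat\psi_j$ have Frobenius norm $\lesssim\sqrt p+p/n\lesssim\sqrt p$.

The bystanders are independent of each other and of $N$. Without the indicator, the three diagonal blocks of $S$ therefore have Frobenius norms $\lesssim\sqrt p$, $k$ and $\sqrt{kp}$. The indicator only decreases $S$ in the semidefinite order, and $S$ is at most three times its block diagonal. Thus $\|S\|_F\lesssim\sqrt{kp}$.

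Also $EZ=0$. Both the law of $Y$ and the norm $\|\cdot\|$ are invariant under $Y\mapsto-Y$ and under a change of sign of any one bystander. Each coordinate of $Z$ is odd under one of these maps.

Since $n\ge\sqrt{kp}$, Lemma 6 gives $\bar S\lesssim\sqrt{kp}$ and $\bar\mu^2\lesssim\sqrt{kp}/n$. Therefore

$$\varepsilon+\zeta+p\varepsilon^4+\nu\varepsilon^2\lesssim\big(\sqrt{kp}/n\big)^{1/2}.$$

As $1/\lambda\lesssim1$, condition (6) holds at the stated sample size. The calculation behind (4) gives lengths $\lesssim n^{-1/2}$. ∎

## 6 Conclusion

Decidability survives in high dimensions. In a sparse LiNGAM with strong edges and light-tailed, visibly non-Gaussian noise, polylogarithmically many observations exclude every rival orientation, however dense or ill-behaved the rival model. The analyst need not assume that the truth is so well behaved: if it is not, the error guarantee still holds.

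The cost is not a local property of the edge. Under the conditions of Corollary 2, $k$ isolated Gaussian variables make it $\sqrt{kp}$ up to logarithms. Cauchy noise, although far from Gaussian, also makes it grow at least as a power of $p$.

Several questions remain. Our guarantees concern total effects and orientations, and do not certify that an effect is direct. We prove speed only for sparse true models, and the sharp rate only for isolated Gaussian variables. We have made no attempt to optimize the constants, the powers of the logarithm, or the exponent $1/43$.
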